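\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Limits of Dominated-Action Removal in All-In-or-Fold Poker}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Removing dominated actions shrinks an imperfect-information game before it is solved. Ganzfried found that it settles more than half of the decisions in two-player all-in-or-fold Texas Hold'em with stacks of 8 big blinds. We study how far this success extends to other decks and to more players. We allow arbitrary showdown rankings, and assume equal stacks of $S>1$ big blinds and hands dealt independently of each other and of the board. For any number of players, every deck has a dominated action if and only if $S\le 2+\sqrt3$. With two players and $S$ in this range, the share of the small blind's hands that iterated removal is guaranteed to settle is exactly $(4S-S^2-1)/((S+1)(3S-1))$. In the classical high-card model with $n$ players, $S\ge8$, and sufficiently many ranks, the fraction of decisions settled is $\Theta(1/(nS))$. Finally, consider two players and decks in which every hand has equity $1/2$ against a random hand. For these games, converting to normal form raises the stack up to which iterated dominance always solves the game from $2+\sqrt3$ to a value between $3+\sqrt5$ and $6$.
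\end{abstract}

\section{Introduction}
\label{se:intro}

An action at an information set is \emph{strictly dominated} if some fixed alternative does better whenever that information set is reached, no matter how the opponents play. Deleting such an action restricts what a player can do, and this may cause actions of the other players to become dominated. Repeating the step produces a smaller game whose equilibria extend to the original game. The value of this procedure depends on two things: how quickly it runs and how much it removes.

Ganzfried~\cite{Ganzfried25}, building on a related definition of Gibson~\cite{Gibson14}, addressed both. He gave a polynomial-time dominance test for a player's last decision in two-player games with perfect recall. He then applied it to two-player Texas Hold'em in which each player must go all-in or fold. With stacks of 8 big blinds the procedure settles 181 of the 338 decisions, and with 3 big blinds it settles all but three. He suggested that the computational benefit could be larger with more than two players. The experiments leave open how much of the reduction is due to the betting rules and how much to the particular cards of Hold'em.

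We keep the betting rules and let the cards vary. A deck consists of any distribution of hands and any random ranking of those hands at showdown. Hands are dealt independently of each other and of the ranking, so we ignore card removal. All players have the same stack of $S>1$ big blinds. In this model we prove four results.
\begin{itemize}
\item With two players, we find the exact worst-case share of the small blind's hands that iterated removal settles. It is $(4S-S^2-1)/((S+1)(3S-1))$ for $S\le2+\sqrt3$ and zero for larger $S$. For transitive decks it is $1/(2S)$. One pass of strict dominance attains these guarantees, and neither iteration nor weak dominance improves them (Theorem~\ref{th:two}).
\item For any number of players, a dominated action exists for every deck if and only if $S\le 2+\sqrt3\approx3.73$. Below this threshold, the worst-case fraction of decisions settled with $n$ players is of order $2^{-n}$ (Theorem~\ref{th:threshold}).
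\item The decline with the number of players also occurs in the classical model where the highest card wins. For $S\ge8$ and sufficiently many ranks, the fraction settled is between $1/(2nS)$ and $24/(nS)$ (Theorem~\ref{th:high}).
\item The exponentially larger normal form helps only up to a point. Call a deck balanced if every hand has equity $1/2$ against a random hand. With two players, iterated removal of dominated \emph{strategies} solves every balanced deck for $S<3+\sqrt5\approx5.24$. For $S>6$ there is a balanced deck for which it eliminates no action (Theorem~\ref{th:normal}).
\end{itemize}

We know of no earlier worst-case bounds of this kind. The first dominance test for the small blind asks whether going all-in with the cards face up is better than folding. Poker players know it through the Sklansky--Chubukov numbers~\cite{Sklansky06}, which are computed for Hold'em. Li and Huang~\cite{Li26} use similar certificates to audit tournament strategies. For normal-form games, Conitzer and Sandholm~\cite{Conitzer05} study the cost of iterated dominance, and Alon, Rudov, and Yariv~\cite{Alon21} study how much it removes when payoffs are random. That removing strategies can be stronger than removing actions is the familiar distinction between ex ante and interim dominance~\cite{Fudenberg91}. Our main inequality, Proposition~\ref{pr:best}, uses the splitting of pairwise comparisons into a Borda part and a cyclic part, an idea from voting theory~\cite{Zwicker91}. The inequality was suggested by the theorem of Huang et al.~\cite{Huang13} that circulant digraphs are extremal for feedback arc sets of Eulerian digraphs, although we do not use that theorem.

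\section{All-in-or-fold games}
\label{se:model}

\begin{definition}
A \emph{deck} consists of a finite set $H$ of hands, a distribution $\mu$ on $H$ with full support, and a random ranking of $H$, called the \emph{board}, which may contain ties. The \emph{equity} $e(h,h')$ is the probability that the board ranks $h$ above $h'$, plus half the probability of a tie.
\end{definition}

Let $\bar e(h)=\sum_{h'}\mu(h')e(h,h')$ be the equity of $h$ against a random hand. A deck is \emph{balanced} if $\bar e(h)=1/2$ for all $h$. It is \emph{transitive} if the hands can be listed so that each has equity at least $1/2$ against every later one.

There are $n\ge2$ players, each with a stack of $S>1$. Player $n-1$, the \emph{small blind}, posts $1/2$. Player $n$, the \emph{big blind}, posts $1$. Each player privately receives a hand drawn from $\mu$, and the hands and the board are mutually independent. In the order $1,\dots,n$, each player publicly either \emph{folds} or \emph{enters}, that is, goes all-in. If the first $n-1$ players fold, then player $n$ takes the pot without acting. Otherwise the board is revealed at the end, and the entrants with the highest-ranked hands share the pot equally.

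An information set is a pair $(\omega,h)$ of a public history and a hand. The \emph{opener} at $\omega$ is the first player who has entered, or the player to act if nobody has entered. Let $r(\omega)$ be the number of players seated after the opener, and let $k(\omega)$ be the number who have entered so far. For $1\le r\le n-1$, exactly $2^r$ histories with a decision have $r(\omega)=r$. There are $2^n-2$ such histories in total.

Fix an information set and an opposing strategy profile that reaches it. The \emph{gain} is the conditional expected payoff of entering minus that of folding. If the acting player has posted $\beta\in\{0,\frac12,1\}$, then the gain is the expected amount collected from the pot after entering, minus $S-\beta$. By independence, it does not depend on which hands the earlier players folded.

Suppose that only the two blinds remain. If the big blind enters with $h'$ with probability $y(h')$, then the small blind's gain with $h$ is
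\begin{equation}\label{eq:sb}
\tfrac32-\sum_{h'}\mu(h')\,y(h')\bigl(S+1-2S\,e(h,h')\bigr).
\end{equation}
If the small blind enters with $h'$ with probability $x(h')$, then the big blind's gain with $h$, multiplied by the probability that the small blind enters, is
\begin{equation}\label{eq:bb}
\sum_{h'}\mu(h')\,x(h')\bigl(2S\,e(h,h')-S+1\bigr).
\end{equation}

Each player acts at most once and has two actions, so the definitions of~\cite{Ganzfried25} take the following form.

\begin{definition}
At a reachable information set where both actions remain, folding is \emph{strictly dominated} if the gain is positive for every remaining opposing profile that reaches the set. It is \emph{weakly dominated} if the gain is nonnegative for all such profiles and positive for one. Dominance of entering is defined with the signs reversed.
\end{definition}

A \emph{removal sequence} deletes actions one at a time, each strictly or weakly dominated in the current game. It is \emph{complete} if no strictly dominated action remains. An information set is \emph{settled} if it has lost an action or become unreachable. Let $\rho_\omega$ be the $\mu$-probability of the hands settled at $\omega$, and let $\rho$ be the average of $\rho_\omega$ over the $2^n-2$ histories. When $\mu$ is uniform, $\rho$ is the fraction of information sets settled.

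To bound all removal sequences at once, we use an analogue for actions of best-response sets~\cite{Pearce84}. Let $K$ be a set of actions, each attached to its information set. A \emph{witness} for an action of $K$ at $(\omega,h)$ is an opposing profile that reaches $(\omega,h)$ and makes this action strictly better than the other one. We require the witness to use only actions of $K$ at the histories that precede $\omega$ and at those that follow entering at $\omega$.

\begin{proposition}\label{pr:witness}
If every action of $K$ has a witness, then no removal sequence deletes an action of $K$ or makes its information set unreachable.
\end{proposition}

\begin{proof}
Suppose that no action of $K$ has been deleted so far. The payoff from folding is a constant, so the gain at $(\omega,h)$ depends only on play before $\omega$ and after entering at $\omega$. Each witness can therefore be completed to a profile of the current game that reaches the same information set with the same gain. Thus no action of $K$ is dominated, even weakly, and the next deletion lies outside $K$.
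\end{proof}

\section{Dominated actions in two-player games}
\label{se:two}

Let $\psi(z)=\max\{0,\,S+1-2Sz\}$, and define the \emph{exposure} of a hand by
\[
L(h)=\sum_{h'}\mu(h')\,\psi\bigl(e(h,h')\bigr).
\]
The minimum of~\eqref{eq:sb} over $y$ is $3/2-L(h)$. Hence, in the original game, the small blind's fold with $h$ is strictly dominated exactly when $L(h)<3/2$.

A first attempt to find a hand of small exposure is to average. Convexity gives $\psi(z)+\psi(1-z)\le S+1$ on $[0,1]$, so some hand has $L(h)\le(S+1)/2$. This yields a dominated action only for $S<2$. To do better we use the fact that equities come from rankings.

Given the board, divide $[0,1)$ into consecutive intervals, one for each class of tied hands. Each interval has length equal to the probability of its class, and better classes lie further to the right. Give each player an independent uniform \emph{score} in the interval of their hand. Let $h,h'$ be independent draws from $\mu$, with scores $R,R'$. Given the board, the pairs $(h,R)$ and $(h',R')$ are independent and both scores are uniform on $[0,1)$. It follows that $e(h,h')=\Pr[R>R'\mid h,h']$ and $\bar e(h)=\E[R\mid h]$. Define
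\[
Z=(R'-R)\bmod 1=R'-R+\mathbf 1[R>R'].
\]
Conditional on $h$, the variable $Z$ is uniform on $[0,1)$, because $R'$ is uniform and independent of $(h,R)$. We also have
\begin{equation}\label{eq:split}
\E[Z\mid h,h']=e(h,h')-\bar e(h)+\bar e(h').
\end{equation}

\begin{proposition}\label{pr:best}
In every deck, each hand $h$ that maximizes $\bar e$ satisfies
\[
L(h)<\ell:=\frac{(S+1)^2}{4S}.
\]
\end{proposition}

\begin{proof}
Condition on such a hand $h$ throughout. By~\eqref{eq:split}, $e(h,h')\ge\E[Z\mid h']$ for every $h'$. Since $\psi$ is nonincreasing and convex,
\[
L(h)\le\E\,\psi\bigl(\E[Z\mid h']\bigr)\le\E\,\psi(Z)=\int_0^1\psi(z)\,dz=\ell .
\]
The event $h'=h$ has positive probability. On this event the two scores are drawn from the same interval, so $Z$ can be arbitrarily close to $0$ and arbitrarily close to $1$. It therefore falls on each side of the kink $(S+1)/(2S)\in(0,1)$ with positive probability, and Jensen's inequality is strict.
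\end{proof}

Applying this to a part of the deck turns one dominated action into many.

\begin{proposition}\label{pr:share}
Let $a$ be the probability of the set $A=\{h:L(h)<3/2\}$. Then
\[
a>\frac{3/2-\ell}{S+1-\ell}=\frac{4S-S^2-1}{(S+1)(3S-1)}.
\]
If the deck is transitive, then $a\ge1/(2S)$.
\end{proposition}

\begin{proof}
Both bounds are less than $1$, so assume $a<1$. Restricting the board to $H\setminus A$ and conditioning $\mu$ on this set gives another deck. By Proposition~\ref{pr:best}, it has a hand $h$ whose exposure in the restricted deck is less than $\ell$. Since $h\notin A$ and $\psi\le S+1$ on $[0,1]$,
\[
\tfrac32\le L(h)<a(S+1)+(1-a)\ell,
\]
which is the first bound. In a transitive deck, the first listed hand outside $A$ has exposure at most $\psi(1/2)=1$ in the restricted deck. Then $3/2\le a(S+1)+(1-a)$, which is the second bound.
\end{proof}

We now construct decks that match these bounds. The \emph{cyclic deck} $C_N$ has the integers modulo $N$ as equally likely hands. The board chooses $t$ uniformly and ranks the hands $t,t+1,\dots,t-1$ from best to worst. This is Condorcet's voting cycle. It satisfies $e(h,h-j)=j/N$ for $1\le j<N$, so it is balanced. Every hand has the same exposure
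\begin{equation}\label{eq:LN}
L_N=\frac1N\Bigl(1+\sum_{j=1}^{N-1}\psi(j/N)\Bigr)
=\frac1N\sum_{j=0}^{N-1}\psi(j/N)-\frac SN\ \ge\ \ell-\frac SN .
\end{equation}
The inequality holds because $\psi$ is nonincreasing. Note that $L_1=1$.

\begin{proposition}\label{pr:tight}
Let $n=2$, and let $a,c>0$ satisfy
\[
a(S+1)<1,\qquad a/S<c<a,\qquad a(S+1)+(1-a)L_N>\tfrac32 .
\]
Add to $C_N$ two hands $p_1,p_2$ that every board ranks first and second. Give them probabilities $c$ and $a-c$, and give each cyclic hand probability $(1-a)/N$. Then a removal sequence can settle only $p_1$ and $p_2$ for the small blind, and only $p_1$ for the big blind.
\end{proposition}

\begin{proof}
Let $K$ contain all actions except the small blind's folds with $p_1,p_2$ and the big blind's fold with $p_1$. By Proposition~\ref{pr:witness}, it suffices to give witnesses.

Consider the small blind. If the big blind enters only with $p_1$, then the gain with any hand is at least $3/2-c(S+1)>0$. For a cyclic hand $h$, let the big blind instead enter with every $h'$ such that $\psi(e(h,h'))>0$. These hands include $p_1$ and $p_2$, and the gain is $3/2-a(S+1)-(1-a)L_N<0$.

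Now consider the big blind. If the small blind always enters, then~\eqref{eq:bb} equals $(1-a)-a(S-1)=1-aS>0$ for a cyclic hand, and is at least as large for $p_1$ and $p_2$. If the small blind enters only with $p_1$ and $p_2$, then~\eqref{eq:bb} equals $a-cS<0$ for $p_2$ and $-a(S-1)<0$ for a cyclic hand.
\end{proof}

Define
\[
\varphi(S)=\max\left\{0,\ \frac{4S-S^2-1}{(S+1)(3S-1)}\right\}.
\]
Since $\ell\ge1$, we have $\varphi(S)\le 1/(2S)<1/(S+1)$. Take $a$ slightly larger than $\varphi(S)$ and $c$ slightly larger than $a/S$. Then $a(S+1)+(1-a)\ell>3/2$, so by~\eqref{eq:LN} Proposition~\ref{pr:tight} applies for large $N$. It also applies with $N=1$ and $a$ slightly larger than $1/(2S)$, and that deck is transitive. With rational $a$ and $c$, we can make $\mu$ uniform by splitting hands into identical copies and keeping the same witnesses. Together with Proposition~\ref{pr:share}, this proves our first result.

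\begin{theorem}\label{th:two}
Let $n=2$ and $S>1$. For every deck, folding is strictly dominated for a set of the small blind's hands of probability at least $\varphi(S)$. For every $\epsilon>0$, there is a deck for which every removal sequence settles hands of probability at most $\varphi(S)+\epsilon$ for the small blind and at most $\varphi(S)/S+\epsilon$ for the big blind. Both statements hold within the class of transitive decks with $1/(2S)$ in place of $\varphi(S)$.
\end{theorem}

Table~\ref{ta:compare} compares these guarantees with the experiments of~\cite{Ganzfried25}.

\begin{table}[!ht]
\centering
\caption{Share of the small blind's hands settled in the two-player game. The Hold'em row counts the 169 hand classes without weighting them.}
\label{ta:compare}
\smallskip
\begin{tabular}{l||c|c|c|c}
Stack $S$ & 3 & 4 & 5 & 8\\ \hline\hline
Observed in Hold'em~\cite{Ganzfried25} & 167/169 & 156/169 & 124/169 & 85/169\\ \hline
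Exact guarantee for transitive decks & 1/6 & 1/8 & 1/10 & 1/16\\ \hline
Exact guarantee for all decks & 1/16 & 0 & 0 & 0
\end{tabular}
\end{table}

\section{Dominated actions with any number of players}
\label{se:many}

Adding players creates exponentially many new decisions, so one might expect that some action would always be dominated. The cyclic deck shows that the threshold does not move.

\begin{proposition}\label{pr:cyclic}
Consider $C_N$ with $n\ge2$ players, where $N>(2S+3/2)/(S-1)$.
\begin{enumerate}
\item[(a)] If $L_N>3/2$, then no action is strictly or weakly dominated.
\item[(b)] If $4$ divides $N$, then no removal sequence settles an information set with $r(\omega)\ge5$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), let $K$ contain all actions. For (b), let $K$ contain all actions at histories with $r(\omega)\ge5$. This set of histories is closed under passing to an earlier history and to a history that follows entering. In both cases, then, the requirement that a witness use actions of $K$ holds automatically. Let the acting player hold $h$. In the witnesses below, any player not mentioned folds every hand.

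Suppose that $k\ge1$ players have entered. If each of them enters only with $h+1$, then the acting player expects to collect at least $2S(1-1/N)$. This exceeds $S$ because $N>2$, so the gain is positive. Now let one of them enter only with $h-1$ and the others only with $h$. The acting player then collects a $1/k$ share of the pot with probability $1/N$, and nothing otherwise. The expected amount is at most
\[
\frac{(k+1)S+3/2}{kN}\le\frac{2S+3/2}{N}<S-1,
\]
so the gain is negative.

Suppose that nobody has entered. If all later players fold, then the gain is $3/2$. It remains to give a witness for folding.

In case (a), let the big blind enter with every $h'$ such that $\psi(e(h,h'))>0$. If the acting player is the small blind, then the gain is $3/2-L_N<0$. An earlier player does no better. Such a player also gains $3/2$ when not called, and gains $(2S+\frac12)e-S\le 2Se-S+\frac12$ when called with equity $e$.

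In case (b), the acting player has posted no blind. Let the first later player who holds one of $h-1,\dots,h-N/4$ enter. With probability at most $(3/4)^5<1/4$ there is no such player, and the gain is $3/2$. Otherwise the acting player's expected equity is $\frac18+\frac1{2N}$, and the expected gain is at most
\[
\Bigl(2S+\frac32\Bigr)\Bigl(\frac18+\frac1{2N}\Bigr)-S
<-\frac{3S}4+\frac3{16}+\frac{S-1}2<-\frac12 .
\]
The overall gain is less than $\frac14\cdot\frac32-\frac34\cdot\frac12=0$. Proposition~\ref{pr:witness} completes the proof.
\end{proof}

For $S>1$, we have $\ell>3/2$ exactly when $S>2+\sqrt3$. In that case part (a) applies for all large $N$ by~\eqref{eq:LN}. A single deck covers all $S\ge4$. Indeed, $L_N$ is the average of $\max\{0,1-S(2e-1)\}$ over equities $e$ with mean $1/2$. As a function of $S\ge0$ it is convex and has its minimum at $S=0$, so it is nondecreasing. At $S=4$ we have $L_{169}\ge25/16-4/169>3/2$.

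In the other direction, Proposition~\ref{pr:share} applies for every $n$ at the history where the first $n-2$ players have folded. It gives $a>0$ whenever $S\le2+\sqrt3$. Finally, at most $2+4+8+16=30$ histories have $r(\omega)\le4$. We have proved the following.

\begin{theorem}\label{th:threshold}
Let $n\ge2$ and $S>1$. If $S\le2+\sqrt3$, then every deck has a strictly dominated action. If $S>2+\sqrt3$, then some cyclic deck has no strictly or weakly dominated action, and $C_{169}$ is such a deck for all $S\ge4$. If $S<2+\sqrt3$, then every complete removal sequence for every deck has $\rho\ge\varphi(S)/(2^n-2)$, while for some deck every removal sequence has $\rho\le30/(2^n-2)$.
\end{theorem}

The example with no dominated action can also be played with physical cards. Take $N\ge n+1$ cards numbered modulo $N$. Without replacement, deal one to each player and one as the board, and let the first entrant's card after the board in cyclic order win. A player with $h$ surely wins against entrants holding $h+1,\dots,h+k$, and surely loses against entrants holding $h-1,\dots,h-k$. The equity against one random card is uniform on $\{0,\frac1{N-2},\dots,1\}$. The average of $\psi$ over this grid is a mixture of two trapezoid sums, with $N-2$ intervals and with one interval, so it is at least $\ell$ by convexity. The witnesses of part (a) for the opener therefore work again when $S>2+\sqrt3$. The positive half of the theorem does need independence. For $n=2$ and $N=3$ this physical game has exposure $(S+1)/2$, and nothing is dominated once $S>2$.

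\section{High-card poker}
\label{se:high}

The cyclic deck has no best hand. We next study the \emph{high-card deck}, which has $N$ equally likely ranks $1,\dots,N$, with higher ranks always winning. It is the finite version of the hand model used by Borel and von Neumann~\cite{Ferguson03}.

When the stack is large compared with the number of ranks, adverse selection unravels the game from the bottom. As in~\cite{Ganzfried25}, a \emph{round} in the two-player game removes all strictly dominated actions of the small blind and then all those of the big blind. The experiments there needed at most four rounds, but linearly many can be necessary.

\begin{proposition}\label{pr:rounds}
For the high-card deck with $n=2$, $N\ge2$, and $S>3N/2$, iterated removal settles every information set and takes $\lceil(N+1)/2\rceil$ rounds.
\end{proposition}

\begin{proof}
Folding rank $N$ is strictly dominated for both players. Folding any other rank is strictly better against an opponent who enters only with $N$, so these folds are never removed. The first half-round removes only the small blind's fold with $N$, since the big blind may still fold everything.

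Suppose now that the opponent must enter with $N$ and that $j$ is the lowest rank with which they may enter. Let $h<N$, and multiply~\eqref{eq:sb} and~\eqref{eq:bb} by $N$. If $h\le j$, then the results are at most $3N/2-(S+1)<0$ and $1-(S-1)<0$, so entering is strictly dominated. If $h>j$, then against the ranks $\{h-1,N\}$ they equal $3N/2-2>0$ and $2$, so entering is not dominated. After $t$ rounds, the lowest ranks with which the two players may enter are therefore $\min\{2t-1,N\}$ and $\min\{2t,N\}$.
\end{proof}

The continuous model corresponds to the opposite regime, in which $N$ is large for fixed $n$ and $S$. There the unraveling stops early. The difficulty in showing this is that each additional entrant makes more weak hands fold, and there can be up to $n-1$ earlier entrants. We choose cutoffs whose increments are summable. Below, the \emph{top $x$} and the \emph{bottom $x$} are the highest and lowest $xN$ ranks.

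\begin{proposition}\label{pr:upper}
Let $n\ge2$ and $S\ge8$. For the high-card deck with $N$ sufficiently large, every removal sequence has $\rho_\omega\le12/(S\,r(\omega))$ at every history $\omega$.
\end{proposition}

\begin{proof}
For each value of $r$, define
\[
a=\frac3{2Sr},\qquad
a_k=\frac{12a}{(k+3)(k+4)},\qquad
b_k=2\sum_{i<k}a_i=\frac{8ak}{k+3}\qquad(k\ge0).
\]
Then $a_0=a$, the sequence $a_k$ decreases, and $a_k+b_k<8a=12/(Sr)$. Every history has $k\le r$, and hence $a+b_k\le a+2ar\le 9/(2S)<1$. So the top $a$ and the bottom $b_k$ are disjoint.

At a history with parameters $(r,k)$, let $K$ contain folding for all hands outside the top $a_k$ and entering for all hands outside the bottom $b_k$. By Proposition~\ref{pr:witness}, it suffices to give witnesses. We first calculate as if all cutoffs were multiples of $1/N$. In every witness, the players who folded earlier do so whenever $K$ allows it. Number the earlier entrants $0,\dots,k-1$, so that entrant $i$ acted at a history with parameters $(r,i)$.

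\emph{Folding when $k=0$.} Let the later players enter exactly with the top $a$. The acting player collects only if they all fold. If $\beta=0$, then the gain is $(1-a)^r(S+3/2)-S$. This is negative because $(1-a)^r<1/(1+ar)=S/(S+3/2)$. For the small blind, $r=1$ and the gain is $3/2-a(S+1)<0$.

\emph{Entering when $k=0$.} Let the later players fold whenever $K$ allows it. They all fold with probability at least $1-ra_1=1-9/(10S)$. The gain is at least $\frac32-\frac9{10S}(S+\frac32)>0$.

\emph{Folding when $k\ge1$.} Let entrant $i$ enter exactly with the top $a_i$, and let the later players enter exactly with the top $a_k$. The acting player collects only if no entrant holds a hand in the top $a_k$. This has probability at most
\[
P=\prod_{i<k}\Bigl(1-\frac{a_k}{a_i}\Bigr).
\]
In that event no later player has entered, so the ratio of the pot to the cost of entering is at most
\[
\frac{(k+1)S+3/2-\beta}{S-\beta}\le\frac{(k+1)S+1/2}{S-1}\le\frac{16k+17}{14}.
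\]
The gain is negative if $P(16k+17)/14<1$. For $k=1$ we have $P=2/5$, and the product is $33/35$. For $k\ge2$, the last two factors of $P$ give
\[
P\le\frac2{k+4}\cdot\frac{4k+10}{(k+3)(k+4)}<\frac8{(k+4)^2}.
\]
The required inequality then follows from $7k^2-8k+44>0$.

\emph{Entering when $k\ge1$.} Let entrant $i$ enter with the top $a_i$ and with the hands that are in the bottom $b_k$ but not in the bottom $b_i$. Let the later players fold whenever $K$ allows it. If all earlier entrants are in the bottom $b_k$ and all later players fold, then the acting player wins a pot of at least $(k+1)S$. This has probability at least $(1-ra_{k+1})/Q$, where
\[
Q=\prod_{i<k}\Bigl(1+\frac{a_i}{b_k-b_i}\Bigr),\qquad
\frac{a_i}{b_k-b_i}=\frac{k+3}{2(i+4)(k-i)}<\frac12\Bigl(\frac1{i+4}+\frac1{k-i}\Bigr).
\]
The gain is positive if $Q<(k+1)(1-ra_{k+1})$. For $k=1$ this holds because $Q=3/2$ and $ra_2\le3/40$. For $k\ge2$ we have $ra_{k+1}\le ra_3\le3/56$. Using $\ln(1+x)\le x$ and $1/j\le\ln\frac{2j+1}{2j-1}$, we obtain
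\[
\frac{Q^2}{(k+1)^2}\le\frac{(2k+1)(2k+7)}{7(k+1)^2}\le\frac{55}{63}<\Bigl(\frac{53}{56}\Bigr)^2,
\]
where the second expression is decreasing for $k\ge2$.

For general $N$, round all cutoffs down to multiples of $1/N$. This preserves their order, the disjointness above, and the bound on $a_k+b_k$. Our bounds on the gains form finitely many strict inequalities between continuous functions of the cutoffs, so they remain true for large $N$.
\end{proof}

\begin{proposition}\label{pr:lower}
Let $n\ge2$ and $S\ge8$. For the high-card deck with $N$ sufficiently large, every complete removal sequence has $\rho_\omega\ge1/(2nS)$ at every history $\omega$.
\end{proposition}

\begin{proof}
For each $r$, let $\alpha$ be $1/(Sr)$ rounded down to a multiple of $2/N$. Since $r\le n-1$, we have $\alpha/2\ge1/(2nS)$ for large $N$. The final game contains the set $K$ from the previous proof. So every history is reachable, the top $\alpha$ may always enter, and the bottom $\alpha/2$ may always fold.

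Let $k=0$ and consider a hand in the top $\alpha$. With probability at least $1-r\alpha\ge1-1/S$, all later players hold lower hands. The acting player then collects at least $S-\beta+3/2$. Against every profile the gain is at least $3/2-(S+3/2)/S>0$, so by completeness folding has been removed.

Let $k=1$ and consider a hand in the bottom $\alpha/2$. It collects nothing unless all entrants are in the bottom $\alpha/2$. The opener must enter with the top $\alpha$, so the opener is in the bottom $\alpha/2$ with conditional probability at most $1/3$. Independently, the expected number of later players dealt a hand in the bottom $\alpha/2$ is at most $r\alpha/2\le1/(2S)$. The expected amount collected is at most $\frac13(2S+\frac32+\frac12)<S-1$, so entering has been removed.

Let $k\ge2$. By the previous case, the second entrant is not in the bottom $\alpha/2$. A hand in the bottom $\alpha/2$ therefore collects nothing, and entering with it has been removed.
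\end{proof}

It remains to average Proposition~\ref{pr:upper} over the histories. We have
\[
\sum_{r=1}^{n-1}\frac{2^r}r\le\frac{2(2^n-2)}n .
\]
This is an equality for $n=2$, and the induction step reduces to $3\cdot2^n-4\le n2^n$, which holds for all $n\ge2$. Combining the two propositions gives the following.

\begin{theorem}\label{th:high}
Let $n\ge2$ and $S\ge8$. For the high-card deck with $N$ sufficiently large in terms of $n$ and $S$, every complete removal sequence satisfies
\[
\frac1{2nS}\le\rho\le\frac{24}{nS}.
\]
\end{theorem}

\section{Dominated strategies in the normal form}
\label{se:normal}

Action removal treats each hand separately. It may keep the fold of every hand even though no rational player would fold many hands at once. The normal form can express such restrictions, at the cost of $2^{|H|}$ strategies per player. We now measure what this buys for two players and balanced decks.

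For $g:H\to[0,1]$, write
\[
|g|=\sum_h\mu(h)g(h),\qquad (Mg)(h)=\sum_{h'}\mu(h')\,g(h')\bigl(2e(h,h')-1\bigr).
\]
Let $f(h)$ and $g(h)$ be the probabilities with which the small blind and the big blind fold $h$. In a balanced deck,~\eqref{eq:sb} and~\eqref{eq:bb} become
\begin{equation}\label{eq:balanced}
\Gamma_1(h)=\tfrac12+|g|-S\,(Mg)(h),\qquad
\Gamma_2(h)=1-|f|-S\,(Mf)(h).
\end{equation}
A best response of player $i$ folds where $\Gamma_i<0$ and enters where $\Gamma_i>0$. In particular, always entering is a strict Nash equilibrium for every $S$. We say that a procedure \emph{solves} the game if it leaves only this profile.

The next proposition limits how strongly one player's folds can induce folds by the other.

\begin{proposition}\label{pr:product}
In a balanced deck, all $f,g:H\to[0,1]$ satisfy
\[
\sum_h\mu(h)f(h)(Mg)(h)\le|f|\,(1-|f|)\,|g|\,(1-|g|).
\]
\end{proposition}

\begin{proof}
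Let $u=|f|$ and $t=|g|$. By~\eqref{eq:split} and balance, the left side equals $\E[f(h)g(h')(2Z-1)]$. We bound this expectation conditional on each board. Let $F(x)=\E[f(h)\mid R=x]$ and $G(y)=\E[g(h')\mid R'=y]$. These are step functions with values in $[0,1]$ and integrals $u$ and $t$. The conditional expectation is $\int_0^1F(x)w(x)\,dx$, where
\[
w(x)=\int_0^1G(y)\Bigl(2\bigl((y-x)\bmod1\bigr)-1\Bigr)\,dy .
\]
The function $w$ is continuous and piecewise linear, with $w(0)=w(1)$ and $\int_0^1 w=0$. Its slope is $2(G(x)-t)\in[-2t,\,2(1-t)]$. If $t\in\{0,1\}$, then $w=0$ and we are done.

Otherwise view $w$ as a function on a circle. It crosses any band of height $d$ within its range at least once upward and once downward. The set on which it lies inside the band thus has length at least
\[
\frac d{2(1-t)}+\frac d{2t}=\frac d{2t(1-t)}.
\]
Hence the nonincreasing rearrangement $w^*$ of $w$ satisfies $w^*(x)-w^*(y)\le2t(1-t)(y-x)$ for $x<y$. Since $0\le F\le1$, $\int_0^1F=u$, and $\int_0^1w^*=0$,
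\[
\int_0^1Fw\le\int_0^uw^*
=\int_0^u\!\!\int_u^1\bigl(w^*(x)-w^*(y)\bigr)\,dy\,dx
\le2t(1-t)\cdot\frac{u(1-u)}2 .\qedhere
\]
\end{proof}

We allow domination by mixed strategies and use Pearce's lemma~\cite{Pearce84}: in a finite two-player game, a pure strategy is not strictly dominated if and only if it is a best response to some mixed strategy. When iterated removal of strictly dominated strategies ends, each surviving strategy is therefore optimal, among the survivors, against some mixture of the opponent's survivors. It is also optimal in the original game, because a best response to such a mixture is never removed.

\begin{proposition}\label{pr:solve}
If $n=2$ and $S<3+\sqrt5$, then iterated removal of strictly dominated strategies solves the game for every balanced deck.
\end{proposition}

\begin{proof}
Let $u$ be the largest value of $|f|$ among the small blind's surviving pure strategies, and let $v$ be the largest value of $|g|$ among the big blind's. Suppose that $u>0$. A strategy attaining $u$ is a best response to some mixture with total folding probability $t\le v$. Average the inequality $\Gamma_1\le0$ over the hands it folds and apply Proposition~\ref{pr:product}. This gives
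\[
\tfrac12+t\le S(1-u)\,t(1-t).
\]
In particular $0<t<1$, $u<1$, and $v>0$. Likewise, a strategy attaining $v$ is a best response to a mixture with total folding probability $s\le u<1$, and
\[
1-s\le S(1-v)\,s(1-s).
\]
Hence $1\le S(1-v)s\le S(1-t)u$. Adding the bounds on $S(1-u)$ and $Su$, and using the Cauchy--Schwarz inequality, we get
\[
S\ge\frac{1/2+t}{t(1-t)}+\frac1{1-t}
=\frac{1/2}t+\frac{5/2}{1-t}
\ge\Bigl(\sqrt{1/2}+\sqrt{5/2}\Bigr)^2=3+\sqrt5 .
\]
This is a contradiction, so $u=0$. Then $\Gamma_2=1$ for every hand, and $v=0$ as well.
\end{proof}

For a limit in the other direction, take the deck $C_4$ and suppose that one player folds only the hand $j$. By~\eqref{eq:balanced}, the other player has $\Gamma_i(j-1)=3/4-S/8$ and $\Gamma_i(h)\ge3/4$ for the other three hands. This holds in either seat. For $S>6$, the unique best response is to fold only $j-1$. Thus each strategy that folds exactly one hand is the unique best response to another such strategy. None of them can be the first to be removed, even by weak dominance, and together they use every action.

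Finally, in a balanced deck every hand maximizes $\bar e$. For $S\le2+\sqrt3$, Proposition~\ref{pr:best} shows that all of the small blind's folds are strictly dominated. Once they are removed, $\Gamma_2=1$ and all of the big blind's folds are strictly dominated. Since cyclic decks are balanced, Theorem~\ref{th:threshold} completes the proof of the following.

\begin{theorem}\label{th:normal}
Consider two players and balanced decks, with $S>1$.
\begin{enumerate}
\item[(a)] If $S\le2+\sqrt3$, then one round of removing strictly dominated actions solves every such game.
\item[(b)] If $2+\sqrt3<S<3+\sqrt5$, then iterated removal of strictly dominated strategies solves every such game, but some such game has no strictly or weakly dominated action.
\item[(c)] If $S>6$, then for the deck $C_4$ every action is used by a strategy that survives every order of removing strictly or weakly dominated strategies.
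\end{enumerate}
\end{theorem}

\section{Conclusion}
\label{se:conc}

With independently dealt hands, the all-in-or-fold rules force a dominated action up to a stack of $2+\sqrt3$ big blinds and no further, whatever the number of players. The large reductions reported in~\cite{Ganzfried25} at 4, 5, and 8 big blinds therefore depend on the cards of Hold'em. At those stacks a faster dominance test, or one that handles more players, could not guarantee any reduction for all decks. For two players and balanced decks, the normal form recovers the full solution at 4 and 5 big blinds but may eliminate no action at 8. In high-card poker with $S\ge8$ and many ranks, the fraction of decisions settled is inversely proportional to the number of players, up to constant factors. These results concern the size of the reduced game, and a small reduction may still save a solver a great deal of time.

Several questions remain. Theorem~\ref{th:two} is exact for the small blind, but it determines the worst case for the two players together only up to a factor of $1+1/S$. The normal-form threshold for balanced decks lies between $3+\sqrt5$ and $6$, and we do not know its value. It would also be useful to find a condition on equities, satisfied by Hold'em with card removal, that guarantees a large reduction.

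\begin{thebibliography}{99}

\bibitem{Alon21}
Noga Alon, Kirill Rudov, and Leeat Yariv.
\newblock Dominance solvability in random games.
\newblock arXiv:2105.10743, 2021.

\bibitem{Conitzer05}
Vincent Conitzer and Tuomas Sandholm.
\newblock Complexity of (iterated) dominance.
\newblock In \emph{Proceedings of the 6th ACM Conference on Electronic Commerce}, pages 88--97, 2005.

\bibitem{Ferguson03}
Chris Ferguson and Thomas~S. Ferguson.
\newblock On the Borel and von Neumann poker models.
\newblock \emph{Game Theory and Applications}, 9:17--32, 2003.

\bibitem{Fudenberg91}
Drew Fudenberg and Jean Tirole.
\newblock \emph{Game Theory}.
\newblock MIT Press, 1991.

\bibitem{Ganzfried25}
Sam Ganzfried.
\newblock Dominated actions in imperfect-information games.
\newblock arXiv:2504.09716, 2025. Version accepted at the 65th IEEE Conference on Decision and Control, 2026.

\bibitem{Gibson14}
Richard Gibson.
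\newblock \emph{Regret Minimization in Games and the Development of Champion Multiplayer Computer Poker-Playing Agents}.
\newblock PhD thesis, University of Alberta, 2014.

\bibitem{Huang13}
Hao Huang, Jie Ma, Asaf Shapira, Benny Sudakov, and Raphael Yuster.
\newblock Large feedback arc sets, high minimum degree subgraphs, and long cycles in Eulerian digraphs.
\newblock \emph{Combinatorics, Probability and Computing}, 22(6):859--873, 2013.

\bibitem{Li26}
Boning Li and Longbo Huang.
\newblock ICM out! Better tournament strategy from computed continuations, vs.\ solvers and LLMs.
\newblock arXiv:2608.09586, 2026.

\bibitem{Pearce84}
David~G. Pearce.
\newblock Rationalizable strategic behavior and the problem of perfection.
\newblock \emph{Econometrica}, 52(4):1029--1050, 1984.

\bibitem{Sklansky06}
David Sklansky and Ed Miller.
\newblock \emph{No Limit Hold 'em: Theory and Practice}.
\newblock Two Plus Two Publishing, 2006.

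\bibitem{Zwicker91}
William~S. Zwicker.
\newblock The voters' paradox, spin, and the Borda count.
\newblock \emph{Mathematical Social Sciences}, 22(3):187--227, 1991.

\end{thebibliography}

\end{document}
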